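# The Width Cost of Accuracy Projection: Tight Softmax Bounds for a Linear Verifier

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline reinforcement learning with verifiable rewards (RLVR) can aim at the accuracy projection, which is the reference policy conditioned on a correct response. APEX has a fast finite-sample guarantee for this target, but the guarantee assumes that the policy class contains it. We determine what is possible without that assumption on one basic task. Prompts and reference responses are uniform on the sphere in $\mathbb R^k$, and a response is correct when its inner product with the prompt is nonnegative. Policies are softmax models of width $d$ with arbitrary, unbounded embeddings. Width $k$ already gives accuracy arbitrarily close to one. Yet for large $k$ and $k^2\le d\le e^{\sqrt k}$, the least forward KL divergence from the projection at accuracy gap at most $\alpha$ is $\Theta(\ell\log(e+\ell/\alpha))$, where $\ell=(\log k/\log d)^{3/2}$. For polynomial widths outside narrow transition windows, we identify the limiting coefficient of $\log(1/\alpha)$ exactly. On the same task, the best excess APEX risk is $\Theta(\ell)$, uniformly over temperatures at most one. The best KL error for a fixed finite-temperature target is $\Theta(\ell^{1/3})$, so the projection is expensive to represent but much cheaper than its finite-temperature approximations.

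## 1 Introduction

A binary verifier says which responses are acceptable, but it does not say how to distribute probability among them. The accuracy projection settles this choice by keeping the reference model's proportions among correct responses. It therefore asks for two things at once: accuracy, and fidelity to the reference on the correct set.

APEX (Anonymous, 2026) fits this target with a logistic loss on logged rollouts. Its Theorem 4.3 bounds the accuracy gap at order $d_{\rm eff}/[Nq(1-q)]$ for $N$ responses with correct fraction $q$. Besides local regularity conditions, the theorem assumes that the score class realizes the projection. Its Appendix B.3 allows a misspecification term when this fails, and its Fourier experiment shows the gap approaching a population benchmark for each feature dimension. The size of this floor is left open. Better features, a better loss, or a better temperature might conceivably remove it.

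We show that none of these removes it, even for a linear verifier with perfectly balanced labels. The only restriction on the policy is the width of its softmax layer. Earlier work on this restriction is discussed in Appx. A. The closest results concern exact representation or squared error. Neither determines the KL error here, because unbounded logits can approximate targets whose indicator functions have no good low-rank approximation.

For the spherical task defined in Sec. 2, we make three contributions. ***First***, we determine the whole tradeoff between accuracy and forward-KL fidelity up to absolute constants, from quadratic width to width $e^{ck}$. At polynomial widths outside narrow windows, we also find its exact limiting slope (Sec. 3). ***Second***, we determine the order of the approximation error of APEX. We deduce that, in classes closed under shrinking the logits, population minimizers of APEX and of rejection-sampling supervised fine-tuning (SFT) keep an accuracy gap that is at least inverse polylogarithmic in the width (Sec. 4.1). ***Third***, we separate zero temperature from finite temperature. For small fixed $\epsilon$ and large $k$, KL error $\epsilon$ takes width $k^{\Theta(\epsilon^{-2/3})}$ for the projection and $k^{\Theta(\epsilon^{-2})}$ for a fixed-temperature target (Sec. 4.2).

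## 2 From Realizability to a Width Constraint

### 2.1 A Linear Verifier with Balanced Labels

Let $\mu$ be the uniform probability measure on the unit sphere in $\mathbb R^k$. Prompts are $x\sim\mu$, the reference policy is $\pi_{\rm ref}(\cdot\mid x)=\mu$, and

$$t=\sqrt{k-3}\,\langle x,y\rangle,\qquad r(x,y)=\begin{cases}+1,&t\ge0,\\-1,&t<0.\end{cases}$$

Every prompt has reference accuracy $1/2$, the most favorable ratio for the APEX bound. Write $\mathbf 1_\pm$ for the indicators of $r=\pm1$. The symbol $\mathbb E$ averages over independent $x,y\sim\mu$, and $\mathbb E_\pm$ also conditions on $r=\pm1$.

Relative to $\mu$, the accuracy projection $\pi^\star$ has density $2\cdot\mathbf 1_+$. The optimizer $\pi^\star_\beta$ of KL-regularized RLVR at temperature $\beta$ has density $v_\beta=e^{r/\beta}/\cosh(1/\beta)$.

### 2.2 Accuracy and Fidelity at Fixed Width

A policy has **width $d$** if its density relative to $\mu$ has the form

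$$v(x,y)\propto\exp\langle a(x),b(y)\rangle,$$

where $a,b$ are measurable maps into $\mathbb R^d$ and each prompt has a finite normalizer. One may read $a$ as the hidden state of an arbitrary network and $b$ as its output embedding. One may also read $x$ as an unknown verifier at a single prompt, $b$ as a fixed feature map, and $a(x)$ as the learned parameter.

Define the accuracy gap, the fidelity loss, and their frontier by

$$G(\pi)=\mathbb E_x\,\pi(r=-1\mid x),\qquad F(\pi)=\mathbb E_x D_{\rm KL}\big(\pi^\star(\cdot\mid x)\,\|\,\pi(\cdot\mid x)\big),$$

$$\Phi_{k,d}(\alpha)=\inf\{F(\pi):\ \pi\text{ has width }d,\ G(\pi)\le\alpha\}.$$

The fidelity loss is exactly the excess population loss of rejection-sampling SFT. Accuracy alone is easy: the width-$k$ logits $L\langle x,y\rangle$ give $G\to0$ as $L\to\infty$.

We express width through the integer

$$n=n(k,d)=\max\Big\{j:\binom{k+2j}{2j}\le d\Big\}.$$

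For large $k$ and $k^2\le d\le e^{\sqrt k}$, we have $n\asymp\log d/\log k$. Throughout, $c$, $C$ and the constants in $\asymp$ are positive and absolute unless a dependence is stated. The constant $c_0>0$ is a small absolute constant fixed in Appx. B.1.

### 2.3 Unbounded Features Can Evade Spectral Bounds

Consider uniform responses in $[0,1]$ and interval verifiers $[z,z']$, a continuous version of the APEX Fourier study. No finite-dimensional space approximates all interval indicators arbitrarily well in $L^2$. Nevertheless, the logits

$$-e^{L(z-y)}-e^{L(y-z')}$$

have width two. As $L\to\infty$, they tend boundedly to zero inside the interval and to $-\infty$ outside it. Both $F$ and $G$ therefore vanish for every interval. A lower bound for the sphere must exclude all constructions of this kind.

## 3 The Accuracy–Fidelity Frontier

In high dimension, arbitrary features improve on polynomial features by at most a constant factor.

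**Theorem 3.1 (Accuracy–Fidelity Frontier).** *For the task of Sec. 2, if $1\le n\le c_0k$, then for every $\alpha\in(0,1]$,*

$$\Phi_{k,d}(\alpha)\asymp n^{-3/2}\log\Big(e+\frac{n^{-3/2}}{\alpha}\Big).$$

The frontier has two regimes (proof in Appx. B.3). Every policy loses order $n^{-3/2}$ in fidelity, and a gap of that order costs only a constant factor more. Below that scale, fidelity loss grows with the logarithm of the improvement in the gap. The lower bound concerns the policy itself, so it applies to every sample size, rollout composition, and training method.

The upper bound uses logits $-LR(t)^2$ for a polynomial $R$ with $R(0)=1$. This suggests the half-normal Christoffel number

$$\lambda_n=\min\{\mathbb E\,R(|Z|)^2:\ \deg R\le n,\ R(0)=1\},\qquad Z\sim\mathcal N(0,1).$$

Its first values are $\lambda_1=1-2/\pi\approx0.363$ and $\lambda_2=(2\pi-6)/(3\pi-8)\approx0.199$.

**Theorem 3.2 (Exact Exchange Rate).** *Fix an integer $n\ge1$ and $\epsilon>0$. There are $k_0$ and $C_{n,\epsilon}$ such that, whenever $k\ge k_0$ and*

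$$\binom{k+2n}{2n}\le d\le\frac{k^{2n+2}}{(\log k)^{2n+3}},$$

*every $\alpha\in(0,1]$ satisfies*

$$(\lambda_n-\epsilon)\log\frac1\alpha-C_{n,\epsilon}\ \le\ \Phi_{k,d}(\alpha)\ \le\ (\lambda_n+\epsilon)\log\frac1\alpha+5 .$$

The limiting exchange rate is thus a step function of $\log d/\log k$, with steps at the even integers (proof in Appx. B.4). To interpret it, note that $e^{-F}$ is the geometric mean of $\pi/\pi^\star$ over correct responses. For large $k$, every policy of width at most $k^4/\log^5k$ satisfies $e^{-F}\le C\,G^{0.36}$. Such a policy can remove its last errors only by also suppressing correct responses in this geometric-mean sense.

## 4 Consequences for APEX and Finite-Temperature Targets

### 4.1 The APEX Approximation Floor

The population APEX risk is $\mathbb E\log(1+e^{-rf})$, with score $f=\beta\log v+\beta\log\cosh(1/\beta)$. Let $\mathcal E_\beta(\pi)$ be its excess over the risk of $\pi^\star$.

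**Theorem 4.1 (APEX Approximation Error).** *If $1\le n\le c_0k$ and $0<\beta\le1$, then*

$$\inf_{\pi\text{ of width }d}\mathcal E_\beta(\pi)\asymp n^{-3/2},$$

*with constants independent of $\beta$.*

This excess risk is the source of the misspecification term in the APEX analysis. It also forces an actual accuracy gap (proofs in Appx. B.5).

**Corollary 4.2 (Accuracy Gap with Unlimited Data).** *Let $1\le n\le c_0k$. Let $\Pi$ be a set of width-$d$ policies that is closed under multiplying all logits by any factor in $[0,1]$.*

1. *Every minimizer of $F$ over $\Pi$ has $G\ge c\,n^{-3/2}/\log(2n)$.*
2. *For $0<\beta\le1$, every minimizer of $\mathcal E_\beta$ over $\Pi$ has $G\ge(c/n)^{3/\beta}$.*

Both statements apply even when $\Pi$ contains policies with arbitrarily small gap. The first is tight up to its logarithm, because $G\le F$. We do not claim that the exponent in the second is tight.

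### 4.2 Finite Temperature Requires More Width

Boltzmann-weighted SFT aims at $\pi^\star_\beta$. That target has bounded logits, so it might seem easier to represent. On this task it is harder.

**Theorem 4.3 (Finite-Temperature Approximation Error).** *If $1\le n\le c_0k$ and $\beta\in(0,\infty)$, then*

$$\inf_{\pi\text{ of width }d}\mathbb E_xD_{\rm KL}\big(\pi^\star_\beta(\cdot\mid x)\,\|\,\pi(\cdot\mid x)\big)\asymp n^{-1/2},$$

*with constants depending only on $\beta$.*

A finite-temperature target prescribes the logits on both sides of the verifier boundary. The projection prescribes them on one side and lets them fall freely on the other, which triples the exponent (proof in Appx. B.6). For small fixed $\epsilon$ and all sufficiently large $k$, Thms. 3.1 and 4.3 give the following widths.

| Requirement | Width |
|---|---|
| Accuracy gap at most $\epsilon$ | $k$ suffices |
| KL error at most $\epsilon$ from $\pi^\star$ | $k^{\Theta(\epsilon^{-2/3})}$ |
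| KL error at most $\epsilon$ from $\pi^\star_\beta$, with $\beta$ fixed | $k^{\Theta(\epsilon^{-2})}$ |

## 5 Conclusion

For a linear verifier on the high-dimensional sphere, the error in representing the accuracy projection decays only polylogarithmically with softmax width. This does not contradict the realizable APEX bound, but it shows that the approximation term cannot be dropped from an extension of that bound. The same analysis supports the zero-temperature target by showing that it needs far less width than finite-temperature targets. Our results use a continuous response space and forward KL divergence. They do not settle the corresponding questions for small vocabularies, total variation, reverse KL divergence, or mixtures of softmaxes.

## A Related Work

**Softmax width and misspecified RLVR.** Yang et al. (2018) identified the rank obstruction to exact softmax representation. Ganea et al. (2019) bounded squared logit error and gave a maximum-entropy formula for the best cross-entropy at fixed embeddings. Conangla Planes (2026) obtains rank–error bounds for attention by comparing KL divergence with Euclidean logit error. Zucchet et al. (2026) relate the representation of uniform distributions on subsets to neighborly polytopes. Dymetman (2026) illustrates diversity collapse for misspecified policies under binary rewards. We are not aware of an earlier matching accuracy–fidelity bound over all embeddings, or of an earlier width separation between zero and finite temperature.

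**Lower bounds for fixed features.** Kamath et al. (2020) prove spectral dimension bounds for squared loss. Ghorbani et al. (2021) find a polynomial staircase for the squared error of random features on the sphere. Daniely et al. (2014) are closest in allowing arbitrary finite-dimensional features and convex losses. They bound worst-case agnostic approximation ratios, whereas our distribution is fixed and noiseless.

**Sources of the proof ideas.** Radial isotropy as a rank tool is due to Forster (2002). Razborov and Sherstov (2010) combined it with dual witnesses that are bounded away from zero on most inputs. Lemma B.1 uses a fractional variant of the decomposition of Diakonikolas et al. (2021), in which the rescaled pieces add up to almost all of the original measure. Lemma B.2 uses the standard hypercontractive level inequality (O'Donnell, 2014). Our upper bounds use the classical Christoffel and Markov–Stieltjes polynomials (Szegő, 1975), which Li (2026) applies to robust halfspace learning.

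## B Proofs and Technical Details

The first part transfers one-dimensional dual witnesses to arbitrary features. The second constructs the witnesses. The remaining parts prove the results in order.

For a width-$d$ policy, let $V$ be the span of the constant $1$ and the coordinates of $b$, and put $D=d+1$. Set $w=\log(v/2)$, so that $w(x,\cdot)\in V$ and

$$F=-\mathbb E_+w,\qquad \mathbb E_+e^w=1-G,\qquad \mathbb E_-e^w=G.\tag{1}$$

Jensen's inequality gives $F\ge-\log(1-G)\ge G$. These relations also hold at each prompt, where we write $F_x$ and $G_x$.

### B.1 From Polynomial Witnesses to Arbitrary Features

For a bounded measurable function $\psi$ of $t$, define

$$T\chi(x)=\int\psi(t)\chi(y)\,d\mu(y),\qquad \Gamma(M)=\sup\{\|T\chi\|_2^2:\ \|\chi\|_1\le1,\ \|\chi\|_\infty\le M\}.$$

We use the following form of radial isotropy (Böröczky et al., 2015). Suppose a nonzero random vector $\xi$ in a Euclidean space $W$ satisfies $\Pr(\xi\in W')<\dim W'/\dim W$ for every proper nonzero subspace $W'$. Then some invertible linear map $U$ gives $U\xi/|U\xi|$ the second-moment matrix $I/\dim W$.

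**Lemma B.1 (Transfer Without a Norm Bound).** *Let $\kappa>0$, $B\ge0$, and let $g\le B$ be a bounded function of $t$. Suppose a nonnegative loss satisfies*

$$\mathcal L(t,u)\ge g(t)+\psi(t)u+\kappa|u|\quad\text{for all }t,u.\tag{2}$$

*Then every measurable $u(x,y)$ with $u(x,\cdot)\in V$ satisfies, for every $\delta\in(0,1)$,*

$$\mathbb E\,\mathcal L(t,u(x,y))\ge\mathbb E\,g(t)-B\Big(2\delta+\frac{D\,\Gamma(D/\delta)}{\kappa^2}\Big).$$

*Proof.* Call a bounded weight $s\ge0$ *flat* if $\|sf\|_\infty\le(D/\delta)\|sf\|_1$ for all $f\in V$. Positive multiples of flat weights are flat.

*Step 1: every set $A$ with $\mu(A)\ge\delta$ supports a nonzero flat weight.* Put $\xi=(1,b)\in\mathbb R^D$. Choose a nonzero subspace $W$ of least dimension such that $A'=A\cap\{\xi\in W\}$ has

$$\mu(A')\ge\mu(A)\dim W/D.$$

The whole space qualifies, so $W$ exists. By minimality, radial isotropy applies to $\xi$ conditioned on $A'$. With the resulting map $U$, set $s=\mathbf 1_{A'}/|U\xi|$. This weight is bounded because $|\xi|\ge1$.

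For $f\in V$, there is $\theta\in W$ with $sf=\mathbf 1_{A'}\langle\theta,U\xi/|U\xi|\rangle$. Hence $\|sf\|_\infty\le|\theta|$ and $\|sf\|_2^2\ge\delta|\theta|^2/D$. It follows that $\|sf\|_1\ge\delta|\theta|/D$, so $s$ is flat.

*Step 2: flat weights nearly exhaust $\mu$.* By Zorn's lemma, choose a maximal family of nonzero flat weights whose finite sums are at most $1$ almost everywhere. The family is countable, since its members have positive integrals with total at most $1$.

Suppose that total is less than $1-\delta$. Then the set where the sum is at most $1-\eta$ has measure at least $\delta$ for some $\eta>0$. A small multiple of the weight from Step 1 could be added, contradicting maximality. Thus finitely many flat weights satisfy

$$\sum_js_j\le1,\qquad \sum_j\int s_j\,d\mu\ge1-2\delta.$$

*Step 3: most weights work for most prompts.* The space $T(s_jV)$ has dimension at most $D$. Let $\Theta_j(x)$ be the sum of squares of an orthonormal basis of it, so $\mathbb E\,\Theta_j\le D$. Write $\Gamma=\Gamma(D/\delta)$. For almost every $x$ and all $f\in V$, Cauchy–Schwarz and flatness give

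$$|T(s_jf)(x)|^2\le\Theta_j(x)\,\Gamma\,\|s_jf\|_1^2.$$

Let $s_x$ be the sum of those $s_j$ with $\Theta_j(x)\Gamma\le\kappa^2$. Then $\int s_x(\psi f+\kappa|f|)\,d\mu\ge0$ for all $f\in V$. Markov's inequality gives

$$\mathbb E_x\int(1-s_x)\,d\mu\le2\delta+D\Gamma/\kappa^2.$$

Since $\mathcal L\ge0$, every $f\in V$ satisfies

$$\int\mathcal L(t,f)\,d\mu\ge\int s_x\mathcal L(t,f)\,d\mu\ge\int s_xg\,d\mu\ge\int g\,d\mu-B\int(1-s_x)\,d\mu .$$

Take $f=u(x,\cdot)$ and average over $x$. □

Call $\psi$ *$m$-orthogonal* if $\mathbb E[\psi(t)Q(t)]=0$ for every polynomial $Q$ of degree at most $m$. Let

$$N_j=\binom{k+j-2}{j}+\binom{k+j-3}{j-1}$$

be the dimension of the spherical harmonics of degree $j\ge1$. It is nondecreasing in $j$ and at least $(k/j)^j$.

**Lemma B.2 (Spectral Bounds).** *If $\psi$ is $m$-orthogonal, $|\psi|\le B_0$, and $M\ge e^2$, then*

$$\Gamma(M)\le\frac{B_0^2M}{N_{m+1}},\qquad \Gamma(M)\le B_0^2\Big(e^2\sum_{j=m+1}^{2m+2}\frac{(\log M)^j}{N_j}+\frac{M}{N_{2m+3}}\Big).$$

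*Proof.* By the Funk–Hecke formula, $T$ acts on degree-$j$ harmonics by a scalar $\tau_j$. This scalar is the integral of $\psi$ against a polynomial of degree $j$, so it vanishes for $j\le m$. The Hilbert–Schmidt identity gives $\sum_jN_j\tau_j^2=\mathbb E\psi^2\le B_0^2$. The first bound follows because $\|\chi\|_2^2\le M$.

Gaussian hypercontractivity states that a polynomial $Y$ of degree $j$ satisfies $\|Y\|_p\le(p-1)^{j/2}\|Y\|_2$ for $p\ge2$ (O'Donnell, 2014). For homogeneous $Y$, the same bound holds on the sphere. Indeed, the Gaussian norms factor into radial and angular parts, and the radial $p$-norm is at least the radial $2$-norm.

Let $\chi_j$ be the degree-$j$ component of $\chi$. Hölder's inequality gives

$$\|\chi_j\|_2^2=\langle\chi,\chi_j\rangle\le M^{1/p}p^{j/2}\|\chi_j\|_2.$$

With $p=\log M$, we obtain $\|\chi_j\|_2^2\le e^2(\log M)^j$. Use this for $j\le2m+2$, and use $\|\chi\|_2^2\le M$ for the remaining degrees together. □

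**Choice of scales.** Except in Appx. B.4, we take

$$m=64n,\qquad \kappa=\delta=e^{-C_1m}.$$

Here $C_1$ is a sufficiently large absolute constant, and $c_0$ is then chosen sufficiently small. For $1\le n\le c_0k$, this ensures $m\le(k-3)/2$ and

$$D\le\binom{k+2n+2}{2n+2}\le(k/n)^{8n},\qquad N_{m+1}\ge(k/m)^m\ge(k/n)^{32n}\ge D^2\kappa^{-4}.$$

For an $m$-orthogonal $\psi$ with $|\psi|\le1$, the two lemmas therefore show that (2) implies

$$\mathbb E\,\mathcal L(t,u(x,y))\ge\mathbb E\,g-3\kappa B.\tag{3}$$

The same conclusion holds if (2) has $(-\eta\psi,\eta\kappa)$ in place of $(\psi,\kappa)$ for some $\eta>0$, because $\Gamma/\kappa^2$ is unchanged.

### B.2 One-Dimensional Constructions

With $h=(k-3)/2$, the density of $t$ is $\nu(t)=\nu_0(1-t^2/2h)_+^h$. The last factor increases with $h$ to $e^{-t^2/2}$. Comparison with $h=1$ and $h=\infty$ gives $1/3\le\nu_0\le1$. For an integer $1\le m\le h$, put $S(t)=(1-t^2/2m)^m$. Then

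$$\nu(t)\le\nu_0e^{-t^2/2}\ \text{ on }\mathbb R,\qquad \nu(t)\ge\nu_0S(t)\ \text{ for }|t|\le\sqrt{2m}.\tag{4}$$

The Legendre polynomials satisfy $|P_j|\le1$ on $[-1,1]$ and $|P_j(\pm\cosh z)|\le e^{jz}$ for $z\ge0$. In particular, $|P_j(z)|\le(2|z|)^j$ for $|z|\ge1$. The kernel

$$K_{i,H}(t,t')=\frac1H\sum_{j=0}^i(2j+1)P_j(1-2t/H)P_j(1-2t'/H)$$

satisfies $\int_0^HK_{i,H}(t,t')Q(t)\,dt=Q(t')$ for all real $t'$ and all $Q$ of degree at most $i$.

**Lemma B.3 (Boundary Polynomial).** *For $n\ge1$,*

$$\lambda_{n,k}:=\min\{\mathbb E_+R(t)^2:\ \deg R\le n,\ R(0)=1\}\le16n^{-3/2}.$$

*Proof.* Take $H=4\sqrt n$ and $R(t)=K_{n,H}(t,0)/K_{n,H}(0,0)$. Then $\int_0^HR^2\,dt=H/(n+1)^2$. For $t=Hz$ with $z\ge1$, we have $|R(t)|\le(4z)^n$, and so

$$R(t)^2e^{-t^2/2}\le(16z^2e^{-8z^2})^n\le e^{-4nz}.$$

The integral of this expression over $t\ge H$ is at most $H/(n+1)^2$. Thus $\mathbb E_+R^2\le4H/(n+1)^2$. □

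**Lemma B.4 (Zero-Temperature Witness).** *For $1\le m\le h$, there is an $m$-orthogonal $\psi$ with $|\psi|\le1/2$ such that*

$$\psi\ge c\,m^{-3/2}e^{-6m}\ \text{ on }t<0,\qquad \mathbb E_-\psi\ge c\,m^{-3/2},\qquad \mathbb E_+\psi^2\le\tfrac18\mathbb E_-\psi .$$

*Proof.* Put $H=\sqrt{2m}$ and $\zeta=H/(3m+1)^2\asymp m^{-3/2}$. For $t'\in[-\zeta,0]$, we have $1\le 1-2t'/H\le\cosh(2/(3m+1))$. Hence $|P_j(1-2t'/H)|\le e^2$ for $j\le3m$. It follows that

$$\sup_{0\le t\le H}|K_{3m,H}(t,t')|\le e^2/\zeta,\qquad \int_0^HK_{3m,H}(t,t')^2\,dt\le e^4/\zeta .$$

Define

$$\psi_1(t)=\frac{\nu_0S(t)}{\nu(t)}\Big(\mathbf 1_{[-\zeta,0)}(t)-\mathbf 1_{[0,H)}(t)\int_{-\zeta}^0K_{3m,H}(t,t')\,dt'\Big),$$

with value zero outside $[-\zeta,H)$. If $\deg Q\le m$, then $\deg(SQ)\le3m$, so $\psi_1$ is $m$-orthogonal. The kernel bounds, (4), and $S\ge1/2$ on $[-\zeta,0]$ give

$$|\psi_1|\le e^2,\qquad \mathbb E_+\psi_1^2\le2e^4\zeta,\qquad \mathbb E_-\psi_1\ge\zeta/3.$$

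To obtain positivity on the whole incorrect side, define a second $m$-orthogonal function,

$$\psi_2(t)=\mathbf 1_--\frac{\mathbf 1_{[0,\sqrt m]}(t)}{\nu(t)}\int_{-\infty}^0K_{m,\sqrt m}(t,t')\nu(t')\,dt' .$$

On $[0,\sqrt m]$, we have $\nu(t)\ge\nu_02^{-m}$ and $|K_{m,\sqrt m}(t,t')|\le(m+1)^22^me^{2\sqrt m|t'|}$. Therefore

$$|\psi_2|\le\sqrt{2\pi}(m+1)^24^me^{2m}\le e^{6m}.$$

For a small absolute $c_1$, the function $\psi=c_1(\psi_1+\zeta e^{-6m}\psi_2)$ has all the required properties. In particular, $\mathbb E_+\psi^2\le Cc_1^2\zeta$ while $\mathbb E_-\psi\ge c_1\zeta/3$. □

**Lemma B.5 (Finite-Temperature Witness).** *For $1\le m\le h$, there is an $m$-orthogonal $\psi$ with*

$$|\psi|\le1,\qquad \mathbb E[\psi r]\ge c\,m^{-1/2},\qquad \mathbb E\psi^2\le C\,m^{-1/2}.$$

*Proof.* Put $H=\sqrt{2m}$, $\omega=202m$, and $J(\theta)=(\sin m\theta/(m\sin\theta))^2$. This Fejér kernel has degree $2m-2$, takes values in $[0,1]$, and has $\int_{-\pi}^\pi J=2\pi/m$. For $t=H\sin\theta$ with $|\theta|<\pi/2$, set

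$$\psi(t)=\frac{\nu_0S(t)}{\nu(t)}J(\theta)\sin\omega\theta,$$

and set $\psi=0$ elsewhere. Then $|\psi|\le1$ and $\mathbb E\psi^2\le2\pi H/m$.

Let $Y(\theta)=J(\theta)\cos^{2m+1}\theta$, which has degree at most $4m$. For $\deg Q\le m$,

$$\mathbb E[\psi Q]=\nu_0H\int_{-\pi/2}^{\pi/2}Q(H\sin\theta)Y(\theta)\sin\omega\theta\,d\theta .$$

Since $\omega$ is even, the integrand is invariant under $\theta\mapsto\pi-\theta$. The integral is thus half the integral over a full period, which vanishes because $\omega>5m$.

Bernstein's inequality states that a trigonometric polynomial of degree $i$ has $\|Y'\|_1\le i\|Y\|_1$. It gives $\int_{-\pi}^\pi|Y''|\le32\pi m\le\omega/2$. Integrating by parts twice, with $Y(0)=1$ and $Y(\pi/2)=0$, we obtain

$$\mathbb E[\psi r]=2\nu_0H\int_0^{\pi/2}Y\sin\omega\theta\,d\theta\ge2\nu_0H\Big(\frac1\omega-\frac{32\pi m}{\omega^2}\Big)\ge\frac{\nu_0H}{\omega}.\qquad\square$$

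### B.3 The Accuracy–Fidelity Frontier

*Proof of Thm. 3.1, lower bound.* For $L\ge0$, consider the nonnegative loss

$$\mathcal L_L(t,u)=(e^u-1-u)\mathbf 1_++e^{L+u}\mathbf 1_- .$$

The tangent-line inequality $e^z\ge\rho(1+z-\log\rho)$ holds for every $\rho>0$. Choose $\rho=\mathbf 1_++\psi+\kappa\operatorname{sgn}u$. Whenever this is positive,

$$\mathcal L_L(t,u)\ge\psi u+\kappa|u|+(\rho-\mathbf 1_+-\rho\log\rho)+L\rho\mathbf 1_- .\tag{5}$$

Take $\psi$ from Lem. B.4 and put $\Delta=\mathbb E_-\psi$. For large $C_1$, we have $\psi\ge2\kappa$ on $t<0$ and $\kappa\le\Delta/36$. On $t\ge0$, the parenthesis in (5) is at least $-(\rho-1)^2$. On $t<0$, it is at least $\rho$, because $0<\rho\le1$. Thus (2) holds with

$$g=(1+L)(\psi-\kappa)\mathbf 1_--2(\psi^2+\kappa^2)\mathbf 1_+,\qquad B=1+L.$$

Equation (3) gives $2\,\mathbb E\mathcal L_L\ge(1+L)(\Delta-\Delta/4-9\kappa)\ge(1+L)\Delta/2$. Consequently, every measurable $u$ with $u(x,\cdot)\in V$ satisfies

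$$\mathbb E_+[e^u-1-u]+e^L\,\mathbb E_-e^u\ge c_2(1+L)n^{-3/2}.\tag{6}$$

For $u=w$, the left side equals $F+(e^L-1)G$ by (1). If $G\le\alpha$, choose $L=\log(1+c_2n^{-3/2}/2\alpha)$. Then $F\ge c_2n^{-3/2}(1/2+L)$, which is the claimed bound. □

*Proof of Thm. 3.1, upper bound.* Let $R$ attain $\lambda=\lambda_{n,k}$. Testing $1-\eta t$ for small $\eta>0$ shows that $\lambda<1$, so $R$ is nonconstant. Replacing a complex root by its modulus does not increase $|R(t)|$ for $t\ge0$. We may therefore assume $R(t)=\prod_i(1-t/z_i)$ with all $z_i>0$.

Put $\Sigma=\sum_i1/z_i$. On $[0,1/(2\Sigma)]$ we have $R\ge1/2$, so this interval has conditional probability at most $4\lambda$ given $t\ge0$. On $t<0$ we have $R^2\ge1+2\Sigma|t|$. The density $\nu$ is even and nonincreasing in $|t|$. Summing over intervals of length $1/(2\Sigma)$ therefore gives, for $L\ge1$,

$$\mathbb E_-e^{-LR^2}\le4\lambda e^{-L}\sum_{j\ge0}e^{-j}\le7\lambda e^{-L}.\tag{7}$$

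The logits $-LR(t)^2$ are polynomials of degree at most $2n$ in $y$, so they have width at most $\binom{k+2n}{2n}\le d$. For this policy,

$$w=-LR^2-\log Z,\qquad Z=\mathbb E_+e^{-LR^2}+\mathbb E_-e^{-LR^2}\in[e^{-L\lambda},\,1+3\lambda].\tag{8}$$

Hence $F=L\lambda+\log Z$ and $G\le7\lambda e^{-L}/Z$. Eliminating $L$ yields

$$F\le\lambda\log(7\lambda/G)+(1-\lambda)\log Z\le\lambda\big(5+\log(\lambda/G)\big).$$

At $L=1$ we have $F\le4\lambda$. The gap is continuous in $L$ and tends to zero because $\lambda<1$. So either $L=1$ is feasible or some larger $L$ has $G=\alpha$. In both cases,

$$\Phi_{k,d}(\alpha)\le\lambda\big(5+\max\{0,\log(\lambda/\alpha)\}\big).\tag{9}$$

Lemma B.3 completes the proof. □

### B.4 The Exact Exchange Rate

*Proof of Thm. 3.2.* As $k\to\infty$, the density $\nu$ converges to that of the standard Gaussian measure $\gamma$, with the domination in (4). The positive definite moment matrices defining $\lambda_{n,k}$ converge, so $\lambda_{n,k}\to\lambda_n$. The upper bound follows from (9).

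For the lower bound, put $m=2n+1$ and fix $0<\lambda'<\lambda_n$. Let $\mathcal K\subset\mathbb R^{m+2}$ consist of the vectors

$$\Big(\big(2\textstyle\int t^jp\,d\gamma\big)_{j=0}^m,\ \ 2\int_{t<0}p\,d\gamma-z\Big),$$

where $z>0$ and $p$ is bounded and measurable with $\inf p>0$. This is a convex cone. It is open, because adding a small polynomial times $\mathbf 1_{[0,1]}$ to $p$ moves the first $m+1$ coordinates in any direction.

We claim that $\mathcal K$ contains $\big((\mathbb E|Z|^j)_{j=0}^m,\lambda'\big)$, where $Z$ is standard normal. Otherwise, separation gives a nonzero pair $(Q,c')$, with $\deg Q\le m$, such that

$$2\int(Q-c'\mathbf 1_-)p\,d\gamma+c'z\ge0\ \text{ for all }p,z,\qquad \mathbb E\,Q(|Z|)\le c'\lambda' .$$

The first condition forces $c'\ge0$ and $Q\ge c'\mathbf 1_-$. Thus $Q$ is nonnegative on $\mathbb R$, so it is a sum of squares of polynomials of degree at most $n$. It follows that $\mathbb E\,Q(|Z|)\ge\lambda_nQ(0)\ge\lambda_nc'$. This forces $c'=0$ and $Q=0$, a contradiction.

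For the resulting $p$, the function $p-\mathbf 1_+$ is $m$-orthogonal under $\gamma$. Its first $m+1$ moments under $\nu$ tend to zero. Cancel them by adding $\mathbf 1_{[0,1]}$ times a polynomial of degree at most $m$ with $o(1)$ coefficients. For all large $k$, we obtain an $m$-orthogonal $\psi$ with

$$2\kappa\le\mathbf 1_++\psi\le B_0,\qquad \mathbb E_-\psi\ge\lambda' .$$

Here $B_0\ge1$ and $\kappa>0$ do not depend on $k$, and $\kappa$ may be taken arbitrarily small.

By (5), condition (2) holds for $\mathcal L_L$ with $g=L(\psi-\kappa)\mathbf 1_--C'$ and $B=B_0L$, where $C'$ depends only on $B_0$. For fixed $\delta$, the second bound in Lem. B.2 and the assumption on $d$ give

$$D\,\Gamma(D/\delta)=O\Big(\frac{D(\log k)^{m+1}}{k^{m+1}}+\frac{D^2}{k^{2m+3}}\Big)=o(1).$$

Lemma B.1 now gives, uniformly over policies and $L\ge0$,

$$F+(e^L-1)G\ge L\big(\lambda'-\kappa-4B_0\delta-o(1)\big)-2C'.$$

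Take $L=\log(1/\alpha)$, so that $(e^L-1)G\le1$. Choose $\lambda'$ close to $\lambda_n$, then $\kappa$ and $\delta$ small, and then $k$ large. □

### B.5 APEX Risk and Population Minimizers

*Proof of Thm. 4.1.* The score is $f=\beta w+z_0$, where $z_0=\beta\log(2\cosh(1/\beta))\in[1,2]$. Put $\varphi(z)=\log(1+e^{-z})$. Then $2\mathcal E_\beta=\mathcal E^++\mathcal E^-$, where

$$\mathcal E^+=\mathbb E_+[\varphi(z_0+\beta w)-\varphi(z_0)],\qquad \mathcal E^-=\mathbb E_-\log(1+e^{z_0+\beta w}).$$

Convexity of $\varphi$ and the inequality $\log(1+ez)\ge\min\{1,z\}$ give

$$\mathcal E^+\ge\beta F/9,\qquad \mathcal E^-\ge\mathbb E_-\min\{1,e^{\beta w}\}.\tag{10}$$

These inequalities also hold at each prompt.

Since $\beta\le1$, we have $\mathbb E_+e^{\beta w}\le1$ and $e^{\beta w}\le\min\{1,e^{\beta w}\}+\beta e^w$. Applying (6) with $u=\beta w$ and $L=0$ gives

$$c_2n^{-3/2}\le\beta F+\mathcal E^-+\beta G\le18\mathcal E^++\mathcal E^-\le36\,\mathcal E_\beta .$$

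For the upper bound, use (8) with $L=1/\beta$. Since $\varphi$ is decreasing and $1$-Lipschitz, $\mathcal E^+\le4\lambda$. By (7) and $Z^{-\beta}\le e^\lambda$, we have $\mathcal E^-\le e^2Z^{-\beta}\,\mathbb E_-e^{-R^2}\le7e^2\lambda$. Apply Lem. B.3. □

*Proof of Cor. 4.2.* Each minimizer has finite loss because the reference belongs to $\Pi$. Multiplying its logits by $1-\sigma$ replaces $w$ with $w'=(1-\sigma)w-\log Z_x$. Jensen's inequality and (1) give

$$e^{-F_x}\le Z_x\le1+G_x^{1-\sigma}.$$

For a minimizer of $F$, comparison with this policy yields $F\le(1-\sigma)F+G^{1-\sigma}$. Hence $G\ge(\sigma F)^{1/(1-\sigma)}$. Taking $\sigma=1/\log(e^2n)$ and using Thm. 3.1 proves the first statement.

For APEX, take $\sigma=1/2$ and use primes for the new policy. Convexity and the Lipschitz bound give

$$\mathcal E_x'^+\le\tfrac12\mathcal E_x^++G_x^{1/2}.$$

Jensen's inequality and (10) give

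$$\mathcal E_x'^-\le\min\big\{3,\ e^{2+9\mathcal E_x^+}G_x^{\beta/2}\big\}\le\tfrac14\mathcal E_x^++CG_x^{\beta/2}.$$

The last step separates the cases $\mathcal E_x^+\ge12$ and $\mathcal E_x^+<12$. Averaging and using minimality, we obtain $\mathcal E_\beta\le\frac34\mathcal E_\beta+CG^{\beta/2}$. Theorem 4.1 then gives $G^{\beta/2}\ge c\,n^{-3/2}$. □

### B.6 Finite-Temperature Approximation

*Proof of Thm. 4.3, lower bound.* Put $w_\beta=\log v_\beta$, so $|w_\beta|\le2/\beta$. The KL error equals $\mathbb E\,\mathcal L(t,\log v)$ for the nonnegative loss

$$\mathcal L(t,u)=e^u-v_\beta-v_\beta(u-w_\beta).$$

The tangent-line inequality with $\rho=v_\beta+z>0$ gives $\mathcal L(t,u)\ge z(u-w_\beta)-z^2/v_\beta$.

Take $\psi$ from Lem. B.5 and $z=\eta(-\psi+\kappa\operatorname{sgn}u)$, with $0<\eta<\frac12\min v_\beta$. Then (2) holds for $(-\eta\psi,\eta\kappa)$ with

$$g=\eta\psi w_\beta-\frac{2\eta\kappa}{\beta}-\frac{2\eta^2(\psi^2+\kappa^2)}{v_\beta},\qquad B=\frac{2\eta}\beta .$$

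Put $\Delta=\mathbb E[\psi r]$. Since $\mathbb E\psi=0$, we have $\mathbb E[\psi w_\beta]=\Delta/\beta$. Also $\mathbb E\psi^2\le C\Delta$, and $\kappa\le\Delta/16$ for large $C_1$. By (3), the KL error is at least

$$\frac{\eta\Delta}{2\beta}-\frac{C\eta^2\Delta}{\min v_\beta}.$$

Choose $\eta$ small in terms of $\beta$ alone, and use $\Delta\ge c\,n^{-1/2}$. □

*Proof of Thm. 4.3, upper bound.* Put $i=\lfloor n/2\rfloor$. The Gauss quadrature for $\nu$ with $2i+1$ nodes is symmetric and is exact through degree $4i+1$. Its weight at the node $0$ is

$$\Lambda=\min\{\mathbb E R^2:\ \deg R\le2i,\ R(0)=1\}.$$

The Markov–Stieltjes construction gives a polynomial $Q$ of degree at most $4i\le2n$ with $Q\ge\mathbf 1\{t\le0\}$ on $\mathbb R$ and equality at every node (Szegő, 1975, §§3.4–3.411). Exactness and symmetry give $\mathbb E[Q-\mathbf 1_-]=\Lambda/2$.

Use the logits $u=w_\beta-\frac2\beta(Q-\mathbf 1_-)$. They equal $-2Q/\beta$ plus a constant, so they have width at most $d$. Since $u\le w_\beta$ and $v_\beta\le2$, their KL error is

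$$\mathbb E[v_\beta(w_\beta-u)]+\log\mathbb Ee^u\le2\Lambda/\beta .$$

By (4), $\Lambda$ is at most $\sqrt{2\pi}$ times its Gaussian counterpart. The squared value at zero of the orthonormal Hermite polynomial of degree $2j$ is $\binom{2j}j4^{-j}$, and those of odd degree vanish there. Therefore

$$\Lambda\le\sqrt{2\pi}\Big(\sum_{j=0}^i\binom{2j}j4^{-j}\Big)^{-1}\le Cn^{-1/2}.\qquad\square$$
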